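# Dimension-free control of deep discriminators by the ReLU integral probability metric and its applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReLU integral probability metric (ReLU-IPM) compares two distributions through a single neuron and can be estimated at the parametric rate in any dimension. Its known guarantees as a surrogate for richer discriminators deteriorate with the dimension. We determine when it is a surrogate, uniformly in the dimension, for deep networks with bounded weights and arbitrary widths on the unit ball. Their IPMs are bounded by constant multiples of the ReLU-IPM if and only if the activation satisfies $\|\sigma^{(m)}\|_\infty^{1/m}=o(m^2)$, as the sigmoid, tanh, softplus and GELU do. Such deep networks are therefore exact mixtures of single ReLU neurons, with total mass independent of the dimension and the widths. The proof rests on a new inequality for the spectral Barron norm, $\|e^{ig}\|\le\exp(C+C\sqrt{\|g\|})$. For activations of finite smoothness the best bound is logarithmic, and we find its exponent. For ReLU networks with any fixed number $L\ge2$ of hidden layers, the exponent is $3/2$. We apply the results to covariate balancing and fair representation learning.

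## 1 Introduction

Many procedures in statistics and machine learning work by making two distributions hard to tell apart. Weighting methods do this to treated and control units, and adversarial methods do it to the representations of two sensitive groups. The criterion is often an *integral probability metric* (IPM; Müller, 1997),
$$
d_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}\Big|\int f\,d(P-Q)\Big| .
$$
A small discriminator class $\mathcal F$ makes this quantity easy to estimate. However, the function that finally has to be balanced, such as an outcome regression or a prediction head, rarely belongs to a small class.

Park et al. (2025) proposed the ReLU-IPM $d_{\rm ReLU}$ for distributions on the unit ball $\mathbb B^d$. Its discriminators are the neurons $(\theta\cdot x+\mu)_+$ with $|\theta|=1$ and $|\mu|\le1$. They showed that it can be estimated at rate $n^{-1/2}$ in every dimension, and that it controls the IPM of the Hölder ball:
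$$
d_{\mathcal H^\beta_d}(P,Q)\le c_{d,\beta}\;d_{\rm ReLU}(P,Q)^{\min\{1,\,2\beta/(d+3)\}},\qquad \beta\ne\tfrac{d+3}2. \tag{1}
$$
This inequality justifies using the metric, but it weakens quickly as $d$ grows. For $d=100$ and Lipschitz discriminators, the exponent is below $0.02$. It does not tell us whether one neuron can replace the deep networks that are used in high dimensions.

We answer this question for networks of fixed depth, bounded weights and arbitrary widths. If $d_{\rm ReLU}(P,Q)\le\delta$, their largest possible IPM, over all dimensions, is as follows.

| Activation (two or more hidden layers) | Largest possible IPM |
|---|---|
| Sigmoid, tanh, softplus, GELU, SiLU | at most $c\,\delta$ |
| Hölder of order $\beta\ge1$ | $(\log\frac1\delta)^{-\beta-\beta\min(\beta,2)/2+o(1)}$ |
| ReLU | $(\log\frac1\delta)^{-3/2+o(1)}$ |

Our main theorem characterizes the activations for which the linear bound holds. The threshold $(d+3)/2$ in (1) is replaced by a condition on one univariate function, namely Gevrey regularity of order two.

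Two applications follow. The balancing estimator of Park et al. (2025) is $\sqrt n$-consistent for smooth deep outcome models, however fast the dimension grows. A representation that is fair to one neuron is also fair, in mean score and up to a dimension-free constant, to every such deep prediction head.

Section 2 reviews earlier work, and Section 3 states the main results. Sections 4 and 5 treat the applications, and Section 6 concludes. The proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $x\cdot y=\sum_i x_iy_i$, also on $\mathbb C^d$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on the dimension or on the widths of a network. The vector $\Theta$ is uniform on the sphere $\mathbb S^{d-1}$, and $U$ is its first coordinate. The $L^2$-Sobolev spaces on $\mathbb R$ are denoted by $H^j$. We fix a smooth function $\kappa:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$.

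## 2 Review of existing comparison results

**Hölder and neural IPMs.** Inequality (1) rests on the approximation theorem of Yang and Zhou (2025). Park and Kim (2026) use a related parametric IPM for two-sample testing. IPMs with network discriminators were studied by Arora et al. (2017) and Zhang et al. (2018). The latter control a test function through its expansion in discriminators, as we do in Lemma 2.

**Barron norms and composition.** A function whose Fourier transform has two finite moments is a mixture of ReLU neurons (Barron, 1993; Klusowski and Barron, 2018). These functions form a Banach algebra, so $\|e^{ig}\|\le e^{\|g\|}$. This controls compositions with entire functions, and with the sigmoid when the weights are small. The Wiener–Lévy theorem covers analytic functions in general, and Ji and Wang (2026) use it in Barron spaces, but it is qualitative. In the classical Wiener algebra, only analytic functions operate (Helson et al., 1959), and even inversion admits no general norm control (Nikolski, 1999). We are not aware of an earlier dimension-free bound beyond the power-series regime.

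**Shallow approximation of deep networks.** Zhang et al. (2016) embed norm-bounded deep networks in a kernel space, using entire substitutes for the usual activations. Goel et al. (2017) approximate the sigmoid and ReLU by polynomials, whose degrees multiply across layers. Their norm bounds diverge as the error $\epsilon$ tends to zero, at a rate that worsens with depth. Extending Safran et al. (2019), Venturi et al. (2022) approximate two hidden layers with Lipschitz activations by $\exp(O(\epsilon^{-3}\log(p/\epsilon)))$ neurons, where $p$ is the first width. At every fixed depth, our Corollary 4 gives $O(\epsilon^{-2})$ neurons for the sigmoid and $\exp(\epsilon^{-2/3+o(1)})$ for Lipschitz activations.

**Depth separation.** The exponential separations of Eldan and Shamir (2016), Daniely (2017), Lee et al. (2017) and Safran et al. (2025) use norms or domains that grow with $d$, so they are consistent with our results. For ReLU networks, a second hidden layer reduces the required norm even in fixed dimension (Ongie et al., 2020; Maiale, 2026). Our lower bounds follow Eldan and Shamir in using radial functions.

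## 3 ReLU-IPM as a surrogate for deep discriminators

### 3.1 Definition

Let $\Lambda$ be a set of activation functions and let $W\ge1$. Let $\mathcal N_0$ consist of the functions $\theta\cdot x+b$ with $|\theta|\le W$ and $b\in\mathbb R$. The networks with $L$ hidden layers are
$$
\mathcal N_L(\Lambda,W)=\Big\{b+\sum_{j=1}^Nw_j\,\sigma_j(f_j):\ N\in\mathbb N,\ b\in\mathbb R,\ \sum_j|w_j|\le W,\ \sigma_j\in\Lambda,\ f_j\in\mathcal N_{L-1}(\Lambda,W)\Big\}.
$$
Widths and biases are unrestricted. We write $\mathcal N_L(\sigma,W)$ when $\Lambda=\{\sigma\}$. The *dimension-free modulus* of such a class $\mathcal F$ is
$$
\omega_{\mathcal F}(\delta)=\sup\big\{d_{\mathcal F}(P,Q):\ d\in\mathbb N,\ P,Q\text{ on }\mathbb B^d,\ d_{\rm ReLU}(P,Q)\le\delta\big\}.
$$

Let $\mathcal G$ be the set of smooth functions $\sigma:\mathbb R\to\mathbb R$ whose derivatives of each order $m\ge1$ are bounded and satisfy
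$$
\|\sigma^{(m)}\|_\infty^{1/m}=o(m^2)\qquad(m\to\infty).
$$
This is the Gevrey class of order two and Beurling type. By Cauchy's estimates, it contains every $\sigma$ whose derivative is bounded and holomorphic on a strip around $\mathbb R$. This covers the sigmoid, tanh, softplus, GELU and SiLU.

For $\beta\ge1$, let $q$ be the largest integer strictly below $\beta$. Let $\Lambda_\beta$ consist of the functions with $|\sigma^{(j)}|\le1$ for $1\le j\le q$ and $|\sigma^{(q)}(s)-\sigma^{(q)}(t)|\le|s-t|^{\beta-q}$. In particular, $\Lambda_1$ is the set of 1-Lipschitz functions.

The *spectral Barron norm* of $f:\mathbb B^d\to\mathbb C$ is
$$
\|f\|=\inf\Big\{\int(1+|\xi|)^2\,d|\nu|(\xi):\ f(x)=\int e^{i\xi\cdot x}\,d\nu(\xi)\ \text{ on }\mathbb B^d\Big\},
$$
where $\nu$ ranges over complex measures on $\mathbb R^d$.

### 3.2 Theoretical studies of the modulus

We start with the inequality behind the main theorem. It is proved in Appendix B.1.

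**Theorem 1 (Growth of exponentials).** *There is a universal constant $C$ such that, for every $d$ and every real function $g$ on $\mathbb B^d$,*
$$
\|e^{ig}\|\le\exp\big(C+C\sqrt{\|g\|}\big).
$$

**Remark 1.** The square root is optimal, as shown after Lemma 8. It reflects the geometry of the ball. On all of $\mathbb R^d$, for $g=\frac Md\sum_j\cos x_j$, the Fourier mass of $e^{ig}$ tends to $e^M$ as $d\to\infty$.

The proof cuts the ball into $e^{O(k)}$ pieces, regardless of $d$. On each piece, $g$ is an affine function plus a remainder $R$. The norm of $R$ need not be small, but its powers satisfy $\|R^m\|\le e^{O(k)}(C\|g\|/k)^m$. Summing the exponential series and taking $k\approx\sqrt{\|g\|}$ gives the result.

The next theorem is our main result. It is proved in Appendix B.2.

**Theorem 2 (ReLU-IPM bounds deep IPMs).** *For a Lipschitz function $\sigma:\mathbb R\to\mathbb R$, the following are equivalent.*

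*(i) For every $L$ and $W$ there is $c=c(\sigma,L,W)$ such that*
$$
d_{\mathcal N_L(\sigma,W)}(P,Q)\le c\;d_{\rm ReLU}(P,Q)
$$
*for every $d$ and all probability measures $P,Q$ on $\mathbb B^d$.*

*(ii) Statement (i) holds for $L=2$ and every $W$.*

*(iii) $\sigma\in\mathcal G$.*

*Moreover, for every finite set $\Lambda\subset\mathcal G$, all $F\in\mathcal N_L(\Lambda,W)$ satisfy $\|F-F(0)\|\le c(\Lambda,L,W)$, and (i) holds for $\mathcal N_L(\Lambda,W)$.*

**Remark 2.** The constant is large, since our proof loses an exponential at each layer. Some growth is unavoidable. For the sigmoid and $L=2$, inequality (5) below, with odd $m$ proportional to $W$, forces $c$ to be at least exponential in $W$.

ReLU itself is not in $\mathcal G$. For activations of finite smoothness, the modulus is a power of a logarithm, and the power does not depend on the depth. The proof is in Appendix B.3.

**Theorem 3 (Activations of finite smoothness).** *Let $\beta\ge1$, $L\ge2$ and $W\ge1$. Put $\gamma=\beta+\beta\min(\beta,2)/2$ and $\lambda=\log(1/\delta)$. For all sufficiently small $\delta$,*
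$$
c\,\lambda^{-\gamma}\le\omega_{\mathcal N_L(\Lambda_\beta,W)}(\delta)\le C\,\lambda^{-\gamma}(\log\lambda)^{\beta(L+1)},
$$
*with constants depending only on $\beta,L,W$. For $\beta=1$, where $\gamma=3/2$, the lower bound already holds for $\mathcal N_L({\rm ReLU},W)$. For $\beta=1$ and $L=2$, the power of $\log\lambda$ can be omitted.*

### 3.3 Converting a deep network into a shallow one

Let $\mathcal K_M$ consist of the functions
$$
x\mapsto b+\int_{\mathbb S^{d-1}\times[-1,1]}(\theta\cdot x+\mu)_+\,d\nu(\theta,\mu)
$$
on $\mathbb B^d$, where $b\in\mathbb R$ and the signed measure $\nu$ has total variation at most $M$. Theorems 2 and 3 have the following dual form, proved in Appendix B.4.

**Corollary 4.** *(i) Let $\Lambda\subset\mathcal G$ be finite. There is $M=M(\Lambda,L,W)$ such that $\mathcal N_L(\Lambda,W)\subset\mathcal K_M$ in every dimension. Each such network is within $8M/\sqrt N$, uniformly on $\mathbb B^d$, of a ReLU network with one hidden layer of $N$ neurons.*

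*(ii) Let $L\ge2$, and let $\Lambda$ be $\{{\rm ReLU}\}$ or $\Lambda_1$. Let $M(\epsilon)$ be the infimum of those $M$ for which every member of $\mathcal N_L(\Lambda,W)$, in every dimension, is within uniform distance $\epsilon$ of $\mathcal K_M$. Then $\log M(\epsilon)=\epsilon^{-2/3+o(1)}$. For $L=2$, we have $\log M(\epsilon)\asymp\epsilon^{-2/3}$.*

## 4 Application 1: Estimation of causal effects in high dimensions

We observe $n$ independent copies of $(X,T,Y)$. Here $X\in\mathbb B^d$, $T\in\{0,1\}$ and $Y=Y(T)$, and the potential outcomes $Y(0),Y(1)$ are independent of $T$ given $X$. The propensity score satisfies $\pi_0\le\pi(X)\le1-\pi_0$ for some $\pi_0>0$. Write $m_t(x)=\mathbb E(Y(t)\mid X=x)$, and let $n_t$ be the size of group $t$. The target is ${\rm ATT}=\mathbb E(Y(1)-Y(0)\mid T=1)$.

Fix $K\ge\pi_0^{-2}$. The ReLU-CB estimator of Park et al. (2025) is
$$
\widehat{\rm ATT}=\frac1{n_1}\sum_{T_i=1}Y_i-\sum_{T_i=0}\hat w_iY_i .
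$$
The weights $\hat w_i\in[0,K/n_0]$ depend only on the covariates and treatments, sum to one, and minimize the ReLU-IPM between the weighted controls and the treated units. Park et al. obtain the parametric rate when $d$ is fixed and $m_0$ has Hölder smoothness above $(d+3)/2$. For deep outcome models, Theorem 2 makes this rate uniform in $d$.

**Theorem 5.** *Let $\Lambda\subset\mathcal G$ be finite and let $m_0\in\mathcal N_L(\Lambda,W)$. Suppose that ${\rm Var}(Y(t)\mid X)\le V$ and $\mathbb E(m_1(X)-m_0(X))^2\le V$. The event $\mathcal E=\{\min(n_0,n_1)\ge\pi_0n/2\}$ has probability at least $1-2e^{-\pi_0^2n/2}$, and*
$$
\mathbb E\big[|\widehat{\rm ATT}-{\rm ATT}|\,\mathbb I(\mathcal E)\big]\le Cn^{-1/2},
$$
*where $C$ depends only on $\Lambda,L,W,\pi_0,K,V$.*

The dimension and the widths may grow arbitrarily with $n$. The estimator does not use the architecture of $m_0$, and the propensity score needs no smoothness. The proof is in Appendix B.5.

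## 5 Application 2: Fair representation learning with deep prediction heads

Let $S\in\{0,1\}$ be a sensitive attribute and let $h(X,S)\in\mathbb B^d$ be a representation. Denote its law given $S=s$ by $P_s^h$. For a prediction head $g$ and a function $\phi$, two standard measures of disparity are
$$
\Delta{\rm DP}_\phi(g\circ h)=\Big|\int\phi(g)\,d(P_0^h-P_1^h)\Big|,\qquad
\Delta{\rm SDP}(g\circ h)=\int_0^1\big|P_0^h(g\ge t)-P_1^h(g\ge t)\big|\,dt .
$$
Let $D_{\mathcal F}(\delta)$ be the supremum of $\Delta{\rm SDP}(g\circ h)$ over $g\in\mathcal F$ and over all dimensions, data distributions and representations with $d_{\rm ReLU}(P_0^h,P_1^h)\le\delta$.

**Theorem 6 (Group fairness of deep heads).** *Let $\sigma\in\mathcal G$, $L\ge1$ and $W\ge1$.*

*(i) For each $\phi\in\mathcal G$ there is $c$ such that, for all $d$, all $h$ and all $g\in\mathcal N_L(\sigma,W)$,*
$$
\Delta{\rm DP}_\phi(g\circ h)\le c\;d_{\rm ReLU}(P_0^h,P_1^h).
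$$

*(ii) If $\sigma$ is not affine, then as $\delta\to0$,*
$$
D_{\mathcal N_L(\sigma,W)}(\delta)\asymp\Big(\log\frac1\delta\Big)^{-2},\qquad
D_{\mathcal N_1({\rm ReLU},W)}(\delta)\asymp\Big(\log\frac1\delta\Big)^{-3/2}.
$$

Part (i) covers the mean score and its sigmoid surrogate. By Lemma 3, its right-hand side can be estimated from held-out data with dimension-free error $O(n^{-1/2})$. Part (ii) shows that parity of the whole score distribution is certified only at a logarithmic rate. The proof is in Appendix B.6.

**Remark 3.** Theorem 5(i) of Park et al. (2025) states a linear bound for smooth heads and every Lipschitz $\phi$. It needs a further assumption on $\phi$. Take $d=3$, $g(x)=c|x|^2$ and $\phi(t)=(t-c/2)_+$. By Lemmas 2 and 8, a linear bound would make $\phi\circ g$ differentiable away from the origin, which it is not.

## 6 Conclusion

We characterized the activations for which one ReLU neuron controls norm-bounded deep discriminators linearly and uniformly in the dimension. For activations of finite smoothness, we found the exponent of the logarithmic modulus that holds instead.

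Two quantitative questions remain open. (1) We do not know the optimal dependence of the constant in Theorem 2 on the depth. (2) The bounds in Theorem 3 differ by a power of $\log\log(1/\delta)$, except when $\beta=1$ and $L=2$.

## Appendix A. Definitions and auxiliary lemmas

For $S\subset\mathbb R^d$ and $0<\eta\le1$, let $\|f\|_{S,\eta}$ be the infimum of $\int(1+\eta|\xi|)^2d|\nu|$ over measures with $f(x)=\int e^{i\xi\cdot x}d\nu(\xi)$ on $S$. We omit $\eta$ when it equals one, so that $\|f\|=\|f\|_{\mathbb B^d}$. On the line, $\hat f$ is normalized by $f(u)=\int\hat f(t)e^{itu}dt$.

**Lemma 1.**

*(a) The functions with finite norm $\|\cdot\|_{S,\eta}$ form a Banach algebra. The norm dominates the supremum norm on $S$ and is invariant under complex conjugation. Also $\|f\|_{S,\eta}\le\|f\|_S\le\eta^{-2}\|f\|_{S,\eta}$.*

*(b) If $A$ is a matrix, possibly rectangular, and $z+AS'\subset S$, then $\|f(z+A\,\cdot)\|_{S',\eta}\le\max(1,\|A\|_{\rm op})^2\|f\|_{S,\eta}$.*

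*(c) On the line, $\int|\hat f|\le C\|f\|_{H^1}$ and $\int(1+|t|)^2|\hat f|\le C\|f\|_{H^3}$.*

*(d) There is a universal $C_0$ such that $\|\zeta\cdot y\|_{2\mathbb B^d}\le C_0|\zeta|$ and $\|e^{\zeta\cdot y}\|_{2\mathbb B^d}\le e^{C_0|\zeta|}$ for $\zeta\in\mathbb C^d$.*

*(e) $|\int f\,d(P-Q)|\le2\|f\|\,d_{\rm ReLU}(P,Q)$.*

*Proof.* The weight is submultiplicative, so the weighted measures form a Banach algebra under convolution. Our space is its quotient by the closed ideal of measures whose transforms vanish on $S$. The rest of (a) is immediate. For (b), push $e^{i\xi\cdot z}\nu$ forward by $A^\top$. Part (c) follows from Cauchy–Schwarz and Plancherel. For (d), apply (b) and (c) to $u\kappa(u)$, treat the real and imaginary parts of $\zeta$ separately, and sum the exponential series.

For (e), let $\psi(u)=e^{i|\xi|u}$. On $[-1,1]$,
$$
\psi(u)=\psi(-1)+\psi'(-1)(u+1)_++\int_{-1}^1\psi''(b)(u-b)_+\,db .
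$$
Hence $|\int e^{i\xi\cdot x}d(P-Q)|\le(|\xi|+2|\xi|^2)\,d_{\rm ReLU}(P,Q)$. Integrate against $|\nu|$. ∎

**Lemma 2 (Duality).** *The set $\mathcal K_M$ is closed in $C(\mathbb B^d)$. A continuous function $F$ is within distance $\epsilon\ge0$ of it if and only if*
$$
\Big|\int F\,d(P-Q)\Big|\le2\epsilon+M\,d_{\rm ReLU}(P,Q)\quad\text{for all }P,Q.
$$

*Proof.* By weak compactness of measures and the Arzelà–Ascoli theorem, $\mathcal K_M$ is the sum of a compact convex set and the constants. It is therefore closed. By Hahn–Banach, the distance is the supremum of $\int F\,d\nu-\sup_{f\in\mathcal K_M}\int f\,d\nu$ over signed measures of total variation at most one. Only measures of total mass zero contribute, and these have the form $t(P-Q)/2$ with $0\le t\le1$. ∎

**Lemma 3 (Sampling).** *Let $(s_i,v_i)$ be i.i.d., with $s_i\in[-1,1]$, $v_i\in\mathbb R^{d+1}$ and $|v_i|\le\sqrt2$. Then*
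$$
\mathbb E\sup_{|u|\le\sqrt2}\Big|\frac1n\sum_{i=1}^ns_i(u\cdot v_i)_+-\mathbb E\,s_1(u\cdot v_1)_+\Big|\le\frac8{\sqrt n}.
$$

*Proof.* Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give the bound $4\sqrt2\,n^{-1}\mathbb E|\sum_i\varepsilon_iv_i|$, where the $\varepsilon_i$ are independent signs. The last expectation is at most $\sqrt{2n}$. ∎

**Lemma 4 (Jackson and Bernstein).** *(a) Fix $\beta\ge1$ and a bounded interval $I$. For $\sigma\in\Lambda_\beta$, $b\in\mathbb R$ and $\Omega\ge1$, there is a finite sum $p(u)=\sum_{|t|\le\Omega}p_te^{itu}$ with*
$$
\sum_t|p_t|\le C\Omega,\qquad\sup_{u\in I}|\sigma(b+u)-\sigma(b)-p(u)|\le C\Omega^{-\beta},
$$
*where $C=C(\beta,I)$.*

*(b) Every polynomial of degree at most $k$ has uniform distance at least $c/k$ from $|u|$ on $[-1,1]$.*

Part (a) is Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7), applied after a smooth cutoff and periodic extension. The resulting sum has $O(\Omega)$ bounded coefficients. Part (b) is due to Bernstein (1914).

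## Appendix B. Proofs of theoretical results

### B.1 Proof of Theorem 1

All constants in this subsection are universal. The first lemma reduces the problem to the case in which no direction carries much weight.

**Lemma 5.** *Let $\Sigma$ be positive semidefinite with ${\rm tr}\,\Sigma\le1$, and let $k\in\mathbb N$. There is a symmetric matrix $A$, with $\|A\|_{\rm op}\le1$ and $\|A\Sigma A\|_{\rm op}\le1/k$, such that every $f:\mathbb R^d\to\mathbb C$ satisfies*
$$
\|f\|\le e^{Ck}\sup_{z\in\mathbb R^d}\|f(z+A\,\cdot)\|_{2\mathbb B^d}.
$$

*Proof.* Choose coordinates with $\Sigma={\rm diag}(s_1,\dots,s_d)$ and $s_1\ge s_2\ge\cdots$. Put $p=\min(k,d)$. Let $A={\rm diag}(t_i)$, where $t_i=(1+ks_i)^{-1/2}$ for $i\le p$ and $t_i=1$ otherwise. Since $s_i\le1/k$ for $i>k$, we have $\|A\Sigma A\|_{\rm op}\le1/k$. Also $\|A^{-1}\|_{\rm op}^2\le2k$.

Fix a smooth function $\chi$, supported in $[-1,1]$, whose integer translates sum to one. For $j\in\mathbb Z^p$, define
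$$
\chi_j(x)=\prod_{i\le p}\chi\big(\sqrt k\,x_i/t_i-j_i\big),\qquad z_j=k^{-1/2}(t_1j_1,\dots,t_pj_p,0,\dots,0).
$$
Then $\sum_j\chi_j=1$. The function $\prod_{i\le p}\chi(x_i)$ has norm at most $C^k$ on $\mathbb R^d$, so Lemma 1(b) gives $\|\chi_j\|_{\mathbb R^d}\le2k^2C^k$.

If $x\in\mathbb B^d$ and $\chi_j(x)\ne0$, then $|z_j|\le2$ and $|A^{-1}(x-z_j)|^2\le p/k+1\le2$. Let $\tilde f$ be any extension to $\mathbb R^d$ of the restriction of $f(z_j+A\,\cdot)$ to $2\mathbb B^d$. On $\mathbb B^d$ we then have $\chi_jf=\chi_j\,\tilde f(A^{-1}(\cdot-z_j))$. Therefore
$$
\|\chi_jf\|\le4k^3C^k\,\|f(z_j+A\,\cdot)\|_{2\mathbb B^d}.
$$
The number of indices with $|z_j|\le2$ is at most
$$
\sum_je^{k(4-|z_j|^2)}=e^{4k}\prod_{i\le p}\sum_{l\in\mathbb Z}e^{-t_i^2l^2}\le e^{4k}\prod_{i\le p}3\sqrt{1+ks_i}\le3^ke^{9k/2}.
$$
Summing over these indices proves the lemma. ∎

The second lemma is the main estimate. It uses the reproducing formula of Bargmann (1961).

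**Lemma 6.** *Let $\theta_1,\dots,\theta_m$ be i.i.d. in $\mathbb B^d$, and suppose that $\Sigma=\mathbb E\,\theta_1\theta_1^\top$ satisfies $\|\Sigma\|_{\rm op}\le1/k$. Then*
$$
\mathbb E\,\Big\|\prod_{j=1}^m\big(1+k(\theta_j\cdot y)^2\big)\Big\|_{2\mathbb B^d}\le C^me^k .
$$

*Proof.* First fix the $\theta_j$. The product equals $q(y)\overline{q(y)}$, where $q(y)=\prod_j(1+i\sqrt k\,\theta_j\cdot y)$. Let $\Pi$ be the orthogonal projection onto the span of the $\theta_j$. Let $G$ be an independent standard complex Gaussian vector in $\mathbb C^d$, so that each $|G_i|^2$ is standard exponential. Then
$$
q(y)=\mathbb E_G\Big[q(G/\sqrt m)\exp\big(\sqrt m\,\overline{\Pi G}\cdot y\big)\Big].
$$
To verify this, take orthonormal coordinates on the span and apply $\mathbb E\,G^a\bar G^b=a!\,\mathbb I(a=b)$, for multi-indices $a,b$, to each monomial. By Lemma 1(d) and Cauchy–Schwarz,
$$
\|q\|_{2\mathbb B^d}^2\le\mathbb E_G|q(G/\sqrt m)|^2\cdot\mathbb E_G\,e^{2C_0\sqrt m|\Pi G|}.
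$$
We have $2C_0\sqrt m|\Pi G|\le2C_0^2m+|\Pi G|^2/2$, and $\Pi$ has rank at most $m$. So the last factor is at most $2^me^{2C_0^2m}$.

Now average over the $\theta_j$. Put $Y=\bar G^\top\Sigma G$. By independence,
$$
\mathbb E_\theta|q(G/\sqrt m)|^2\le(2+2kY/m)^m\le4^me^{kY/2}.
$$
The eigenvalues $s_i$ of $\Sigma$ satisfy $ks_i\le1$ and $\sum_is_i\le1$. Hence $\mathbb E\,e^{kY/2}=\prod_i(1-ks_i/2)^{-1}\le e^k$. ∎

**Lemma 7.** *Let $g(x)=\mathbb E\,\psi(\theta\cdot x)$ be real on $\mathbb R^d$, where $(\psi,\theta)$ is a random pair with $\psi:\mathbb R\to\mathbb C$ and $|\theta|\le1$. Let $k\in\mathbb N$. Suppose that, for all $b,u\in\mathbb R$,*
$$
\psi(b+u)=\psi(b)+c_bu+(1+ku^2)\,r_b(u),\qquad|c_b|\le M,\qquad\|r_b\|_{\mathbb R,\eta}\le\tau,
$$
*and that $\mathbb E[c_{\theta\cdot z}\theta]$ is real for every $z$. Then $\|e^{ig}\|\le\eta^{-2}(1+M)^2e^{C(k+\tau)}$.*

In our two uses, $\psi$ either takes finitely many values or has the form $we^{isu}$ with random scalars $w,s$. The integrands below then depend norm-continuously on the parameters, so the expectations are Bochner integrals.

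*Proof.* Apply Lemma 5 to $\Sigma=\mathbb E\,\theta\theta^\top$, and put $\theta'=A\theta$. For fixed $z$,
$$
g(z+Ay)=g(z)+v\cdot y+R(y),\qquad R(y)=\mathbb E\big[(1+k(\theta'\cdot y)^2)\,r_{\theta\cdot z}(\theta'\cdot y)\big],
$$
where $v$ is real and $|v|\le M$. Write $R^m$ as an expectation over $m$ independent copies of $(\psi,\theta)$. Each factor $r$ has norm at most $\tau$ by Lemma 1(b), and Lemma 6 bounds the product of the quadratic factors. Thus
$$
\|R^m\|_{2\mathbb B^d,\eta}\le(C\tau)^me^k,\qquad\|e^{iR}\|_{2\mathbb B^d,\eta}\le e^{k+C\tau}.
$$
The factor $e^{ig(z)+iv\cdot y}$ has norm at most $(1+M)^2$. Lemmas 1(a) and 5 finish the proof. ∎

**Proof of Theorem 1.** We may assume $0<\|g\|<\infty$. Choose a representing measure with $M:=\int(1+|\xi|)^2d|\nu|\le\|g\|+1$. After taking real parts, its transform is real on all of $\mathbb R^d$. We also call this extension $g$. Draw $\xi$ from $(1+|\xi|)^2|\nu|/M$, and set
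$$
s=|\xi|,\qquad\theta=\xi/|\xi|,\qquad\psi(u)=\frac M{(1+s)^2}\,\frac{d\nu}{d|\nu|}(\xi)\,e^{isu},
$$
with $\theta=0$ if $\xi=0$. Then $g(x)=\mathbb E\,\psi(\theta\cdot x)$. Take $c_b=\psi'(b)$, so that $|c_b|\le M$ and $\mathbb E[c_{\theta\cdot z}\theta]=\nabla g(z)$ is real. This gives
$$
r_b(u)=\psi(b)\,\frac{e^{isu}-1-isu}{1+ku^2}.
$$

The Laplace density $\ell(t)=e^{-|t|/\sqrt k}/(2\sqrt k)$ has characteristic function $1/(1+ku^2)$. The fraction above is therefore represented by the density
$$
\ell_s(t)=\ell(t-s)-\ell(t)+s\ell'(t).
$$
The measure $\ell''=(\ell-\delta_0)/k$ has total variation $2/k$, so Taylor's formula gives $\int|\ell_s|\le s^2/k$. Since $\int t^2\ell=2k$ and $|\ell'|=\ell/\sqrt k$,
$$
\int t^2|\ell_s|\le s^2+4k+2s\sqrt k\le4k(1+s)^2 .
$$
Take $\eta=1/k$ and use $(1+\eta|t|)^2\le2+2\eta^2t^2$. We obtain $\|r_b\|_{\mathbb R,\eta}\le10M/k$. Lemma 7 now gives
$$
\|e^{ig}\|\le k^2(1+M)^2e^{C(k+M/k)}.
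$$
Choose $k=\lceil\sqrt M\rceil$. ∎

### B.2 Proof of Theorem 2

The implication (i) ⇒ (ii) is trivial.

**(iii) ⇒ (i), and the last assertion.** We pass from exponentials to other functions by Fourier inversion, as in the classical theory of operating functions (Kahane, 1970). Fix $\sigma\in\mathcal G$ and $M>0$. We claim that
$$
\sup\big\{\|\sigma(b+g)-\sigma(b)\|:\ d\in\mathbb N,\ b\in\mathbb R,\ g\text{ real},\ \|g\|\le M\big\}<\infty. \tag{2}
$$

Choose a compactly supported function $\chi$ that equals one on $[-M,M]$ and satisfies $\|\chi^{(m)}\|_\infty\le C^{m+1}(m!)^{3/2}$. Such cutoffs exist (Hörmander, 1990, Sections 1.3–1.4). Let $f_b(u)=\chi(u)(\sigma(b+u)-\sigma(b))$. For every $\epsilon>0$, the $j$th derivatives of both factors are at most $C_\epsilon\epsilon^j(j!)^2$ on the support of $\chi$, uniformly in $b$. By Leibniz's rule,
$$
\|f_b^{(m)}\|_{L^1}\le C_\epsilon\epsilon^m(m+1)(m!)^2\le C_\epsilon\epsilon^m(2m)! .
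$$
Hence $|t|^m|\hat f_b(t)|\le C_\epsilon\epsilon^m(2m)!$. Dividing by $(2\epsilon)^m(2m)!$ and summing over $m\ge0$ gives
$$
|\hat f_b(t)|\cosh\sqrt{|t|/(2\epsilon)}\le2C_\epsilon .
$$
Since $|g|\le M$ on $\mathbb B^d$, Theorem 1 yields
$$
\|\sigma(b+g)-\sigma(b)\|=\Big\|\int\hat f_b(t)e^{itg}\,dt\Big\|\le\int|\hat f_b(t)|\,e^{C+C\sqrt{M|t|}}\,dt .
$$
For sufficiently small $\epsilon$, this is bounded uniformly in $b$. This proves (2).

Members of $\mathcal N_0$ satisfy $\|F-F(0)\|\le C_0W$. If $F=b+\sum_jw_j\sigma_j(f_j)$, apply (2) with bias $f_j(0)$ and $g=f_j-f_j(0)$. Induction on $L$ gives $\|F-F(0)\|\le c(\Lambda,L,W)$. Lemma 1(e) then gives (i).

For the converse, we show that radial members of $\mathcal K_M$ are very smooth.

**Lemma 8.** *Let $d=2m+1$ with $m\ge1$, and suppose that $\Phi(|x|^2)$ belongs to $\mathcal K_M$. Then $\Phi\in C^m(0,1]$, and*
$$
|\Phi^{(j)}(s)|\le M(3m/s)^j\qquad(1\le j\le m).
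$$

*Proof.* Average the representation over rotations. This gives $\Phi(s)-\Phi(0)=\mathbb E\,\psi(\sqrt s\,U)$, where $\psi$ is the even part of $u\mapsto\int[(u+\mu)_+-\mu_+]\,d\nu$. The function $\psi$ is continuous, and $|\psi|\le M$ on $[-1,1]$. Since $U^2$ has the ${\rm Beta}(1/2,m)$ law,
$$
J_\psi(s):=s^{m-1/2}(\Phi(s)-\Phi(0))=\frac1{B(1/2,m)}\int_0^s(s-v)^{m-1}v^{-1/2}\psi(\sqrt v)\,dv .
$$
This is an $m$-fold primitive, so it belongs to $C^m(0,1]$. For $j\le m$, the map $\psi\mapsto J_\psi^{(j)}(s)$ is a positive functional, and the integral for $\psi\equiv1$ equals $s^{m-1/2}$. Hence $|J_\psi^{(j)}(s)|\le Mm^js^{m-1/2-j}$. For $l\le m$, the $l$th derivative of $s^{1/2-m}$ is at most $(2m)^ls^{1/2-m-l}$ in absolute value. Leibniz's rule gives the claim. ∎

This also proves the optimality stated in Remark 1. The function $g=M|x|^2/d$ has norm at most $C_0^2M$. Apply Lemmas 1(e), 2 and 8 to the real and imaginary parts of $e^{ig}$, with $s=1$ and $j=m$. We get $\|e^{ig}\|\ge c\,(M/(9m^2))^m$, which is at least $ce^m$ for $m=\lfloor\sqrt M/5\rfloor$.

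**(ii) ⇒ (iii).** We may assume that $\sigma$ is not affine. Let $N$ be standard normal and independent of $\Theta$. The function $u\mapsto\mathbb E\,\sigma(u+N)$ is entire. It is not affine, because Gaussian convolution is injective on tempered distributions. So we can choose $b_0$ with
$$
\mathbb E\,\sigma(b_0+u+N)=\sum_ja_ju^j,\qquad a_2\ne0 .
$$
Averaging over directions gives
$$
\mathbb E\,\sigma(b_0+N+\Theta\cdot x)=a_0+\frac{a_2}d\,\Gamma_d(|x|^2),\qquad
\Gamma_d(s)=s+\frac d{a_2}\sum_{j\ge2}a_{2j}\,\mathbb E[U^{2j}]\,s^j. \tag{3}
$$
The left-hand side is a uniform limit of members of $\mathcal N_1(\sigma,1)$. Since $\mathbb EU^{2j}\le3/d^2$ for $j\ge2$,
$$
\Gamma_d(s)\to s\quad\text{locally uniformly on }\mathbb C. \tag{4}
$$

Take $d=2m+1$ so large that $|\Gamma_d(s)-s|\le1/4$ for $|s|\le3$, and put $v_0=\Gamma_d(1/2)$. By Rouché's theorem, $\Gamma_d$ has a holomorphic inverse on $|v-v_0|\le1$, with values in $|s-1/2|<2$. This inverse is real for real $v$.

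Fix $W\ge1$, let $c$ be the constant in (ii), and put $B=|a_2|W$. For any $b\in\mathbb R$, define
$$
\Phi(s)=\sigma\big(b+B\,\Gamma_d(s)/d\big).
$$
By (3), $\Phi(|x|^2)$ is a uniform limit of members of $\mathcal N_2(\sigma,W)$. It therefore lies in $\mathcal K_c$, by Lemma 2. By Lemma 8, the polynomial $\sum_{j=1}^m\Phi^{(j)}(1/2)(s-1/2)^j/j!$ is bounded by $ce^{12m}$ on $|s-1/2|\le2$.

For real $v$ near $v_0$, we have $\sigma(b+Bv/d)=\Phi(\Gamma_d^{-1}(v))$. Thus $\sigma$ is $C^m$ near $b+Bv_0/d$. The $m$th derivative of the right-hand side at $v_0$ is unchanged if $\Phi$ is replaced by the polynomial above. Cauchy's estimate gives
$$
(B/d)^m\,|\sigma^{(m)}(b+Bv_0/d)|\le c\,m!\,e^{12m}.
$$
Since $b$ is arbitrary and $d\le3m$,
$$
\|\sigma^{(m)}\|_\infty\le c\,m!\,\Big(\frac{3e^{12}m}{|a_2|W}\Big)^m\qquad\text{for all }m\ge m_0(\sigma). \tag{5}
$$
The remaining derivatives are bounded by interpolation between $\sigma'$ and $\sigma^{(m)}$. By (5), $\limsup_m m^{-2}\|\sigma^{(m)}\|_\infty^{1/m}\le3e^{12}/(|a_2|W)$. Letting $W\to\infty$ shows that $\sigma\in\mathcal G$. ∎

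### B.3 Proof of Theorem 3

Put $\alpha=\min(\beta,2)$. Constants may now depend on $\beta,L,W$.

**Upper bound.** Divide the members of $\mathcal N_l$ by $W^{l+1}$, and replace each activation in layer $l$ by $\sigma(W^l\,\cdot)/W^l$. We may then assume that $W=1$ and that all activations are 1-Lipschitz and lie in a fixed multiple of $\Lambda_\beta$. For each activation and each $b$, there is $c_b\in[-1,1]$ with
$$
|\sigma(b+u)-\sigma(b)-c_bu|\le C|u|^\alpha. \tag{6}
$$
Take $c_b=0$ if $\beta=1$, and $c_b=\sigma'(b)$ otherwise.

To each network $F$ we attach a positive measure $\pi_F$ on $\mathbb B^d$ of mass at most one. For $F=\theta\cdot x+b$, it is the point mass at $\theta$. For $F=b+\sum_jw_j\sigma_j(f_j)$, it is $\sum_j|w_j|\pi_{f_j}$. It does not depend on the biases, and
$$
|F(x)-F(x')|\le\int|\theta\cdot(x-x')|\,d\pi_F(\theta). \tag{7}
$$

The next lemma shows that, locally, each further layer multiplies the logarithm of the norm by only $O(\log k)$. Dyadic expansions of this kind are familiar from approximation algebras (Almira and Luther, 2006).

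**Lemma 9.** *Let $k\ge3$ and $k^{-1/2}\le s\le1$, and put $e_F(y)=\int(|\theta\cdot y|-s)_+\,d\pi_F(\theta)$. Every normalized network $F$ with $l\le L$ hidden layers has a decomposition*
$$
F(y)=F(0)+v\cdot y+R(y)+\Delta(y)\qquad(y\in\mathbb R^d)
$$
*with $|v\cdot y|\le\int|\theta\cdot y|\,d\pi_F$, $|R|\le Cs^\alpha$ and $|\Delta|\le4l\,e_F$. For each integer $1\le n\le k$, there is a real function $R_n$ with*
$$
\sup_{\mathbb R^d}|R-R_n|\le C(s^\alpha/n)^\beta,\qquad\|R_n\|_{\mathbb R^d}\le\exp\big(Cn(\log k)^l\big).
$$

*Proof.* For $l=0$, take $R=R_n=\Delta=0$. The assertions are preserved by adding constants and by taking absolutely convex combinations. It therefore suffices to pass from $F$ to $H=\sigma(F)$, for which $\pi_H=\pi_F$.

Put $b=F(0)$ and $u(y)=(v\cdot y)\,\kappa(v\cdot y/s)$. Then $|u|\le3s$. By Jensen's inequality,
$$
|v\cdot y-u(y)|\le2(|v\cdot y|-s)_+\le2e_F(y).
$$
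Define $v^H=c_bv$ and $R^H=\sigma(b+u+R)-\sigma(b)-c_bu$. By (6), $|R^H|\le|R|+C|u|^\alpha\le Cs^\alpha$. The remaining term is
$$
\Delta^H=\sigma(b+v\cdot y+R+\Delta)-\sigma(b+u+R)-c_b(v\cdot y-u),
$$
so $|\Delta^H|\le|\Delta|+4e_F$.

To approximate $R^H$, fix $n$. Put $\Omega=n/s^\alpha\in[1,k^2]$ and $J=\lfloor\log_2n\rfloor$. Let $D_0=R_1$ and $D_j=R_{2^j}-R_{2^{j-1}}$ for $1\le j\le J$. Since $\beta\ge1$,
$$
\Big|R-\sum_jD_j\Big|\le C\Omega^{-\beta},\qquad\Omega|D_j|\le Cn2^{-j},\qquad\|D_j\|_{\mathbb R^d}\le\exp\big(C2^j(\log k)^l\big).
$$
The function $u+\sum_jD_j$ takes values in a fixed bounded interval. By Lemma 4(a), $R^H$ is therefore within $C\Omega^{-\beta}$ of
$$
\sum_{|t|\le\Omega}p_t\,e^{itu}\prod_{j=0}^Je^{itD_j}-c_bu,\qquad\text{where }\sum_t|p_t|\le Ck^2 .
$$
Replace each $e^{itD_j}$ by the first $m_j=\lceil C_1(n2^{-j}+\log k)\rceil$ terms of its Taylor series. Let $R^H_n$ be the real part of the result. For large $C_1$, the error in each factor is at most
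$$
(e\Omega|D_j|/m_j)^{m_j}\le e^{-m_j}\le k^{-C_1}.
$$
The exact factors have modulus one, so the total additional error is at most $Ck^2(J+1)k^{-C_1}$. For large $C_1$, this is at most $C\Omega^{-\beta}$.

It remains to bound the norm. Since $|v|\le1$, Lemma 1(b,c) shows that $u$ and $e^{itu}=1+(e^{itu}-1)$ have norms at most $k^C$. If $l=0$, all the Taylor polynomials equal one. If $l\ge1$, the $j$th has norm at most
$$
e\max(1,\Omega\|D_j\|_{\mathbb R^d})^{m_j}\le\exp\big(C2^jm_j(\log k)^l\big).
$$
Finally, $\sum_{j\le J}2^jm_j\le Cn\log k$. Hence $\|R_n^H\|_{\mathbb R^d}\le\exp(Cn(\log k)^{l+1})$. ∎

Now let $F$ have $L$ hidden layers, with $F(0)=0$, and let $d_{\rm ReLU}(P,Q)\le\delta$. Take a large integer $k$. Let $\Pi$ project onto the leading $\min(d,\lceil k^{2\gamma}\rceil)$ eigenvectors of $\int\theta\theta^\top d\pi_F$. This matrix has trace at most one, so (7) gives $|F-F\circ\Pi|\le k^{-\gamma}$ on $\mathbb B^d$. Projecting $P$ and $Q$ does not increase their ReLU-IPM. We may therefore assume that $d\le\lceil k^{2\gamma}\rceil$.

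We join the local approximations by a Gaussian shift. Let $Z\sim N(0,I_d/k)$ and
$$
\rho_z(x)=\kappa(z\cdot x)\exp\big(k\,z\cdot x-k|x|^2/2\big).
$$
As a function of $z$, the exponential is the likelihood ratio of $x+Z$ with respect to $Z$. Thus, for $|x|\le1$,
$$
1-2e^{-k/2}\le\mathbb E\rho_Z(x)\le1,\qquad\mathbb E[\rho_Z(x)e_F(x-Z)]\le\mathbb E\,e_F(Z)\le e^{-ks^2/2}. \tag{8}
$$
The function $e^{-k|x|^2/2}$ is the characteristic function of $N(0,kI_d)$, so its norm is at most $(1+\sqrt{kd})^2$. Together with Lemma 1(b,c), this gives $\|\rho_z\|\le e^{Ck}(1+|z|)^2$.

Set $s=\sqrt{2\gamma(\log k)/k}$ and $n=\lfloor k/(\log k)^L\rfloor$. Apply Lemma 9 to $F(z+\cdot)$, which has the same measure $\pi_F$. The function $f_z(x)=F(z)+v\cdot(x-z)+R_n(x-z)$ satisfies
$$
\|f_z\|\le e^{Ck}(1+|z|),\qquad|F(x)-f_z(x)|\le C(s^\alpha/n)^\beta+4L\,e_F(x-z).
$$
By Lemma 1(e), for every $z$,
$$
\Big|\int\rho_zF\,d(P-Q)\Big|\le e^{Ck}(1+|z|)^3\delta+C\int\rho_z(x)\big[(s^\alpha/n)^\beta+e_F(x-z)\big]\,d(P+Q)(x).
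$$
Integrate over the law of $Z$. Using (8), $\mathbb E(1+|Z|)^3\le k^C$ and $|F|\le1$ on $\mathbb B^d$, we obtain
$$
\Big|\int F\,d(P-Q)\Big|\le e^{Ck}\delta+Ck^{-\gamma}(\log k)^{\beta(L+1)}.
$$
Choose $k=\lfloor c\lambda\rfloor$, with $c$ so small that the first term is at most $\sqrt\delta$. This proves the upper bound.

**The case $\beta=1$, $L=2$.** It suffices to treat $\phi(g)$, where $\phi\in\Lambda_1$, $g\in\mathcal N_1(\Lambda_1,1)$ and $g(0)=0$. Mollify the activations of $g$ at scale $k^{-2}$. This changes $g$ by at most $k^{-2}$ and gives a finite mixture $\tilde g=\mathbb E\,\psi(\theta\cdot x)$. Each $\psi$ is real and satisfies $|\psi^{(j)}|\le Ck^{2(j-1)}$ for $1\le j\le3$.

In Lemma 7, take $c_b=0$. Then
$$
r_b(u)=k^{-1/2}\,\tilde r(\sqrt k\,u),\qquad\tilde r(w)=\frac{\sqrt k\,[\psi(b+w/\sqrt k)-\psi(b)]}{1+w^2}.
$$
We have $\|\tilde r\|_{H^1}\le C$ and $\|\tilde r\|_{H^3}\le Ck^3$. For $\eta=k^{-2}$, Lemma 1(c) gives
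$$
\|r_b\|_{\mathbb R,\eta}\le Ck^{-1/2}(1+\eta^2k^4)\le Ck^{-1/2}.
$$
Hence $\|e^{it\tilde g}\|\le e^{Ck}$ for $|t|\le k^{3/2}$. Lemmas 4(a) and 1(e) yield $|\int\phi(g)\,d(P-Q)|\le Ck^{-3/2}+e^{Ck}\delta$. Choose $k$ as before.

**Lower bound.** We construct radial distributions in dimension of order $\lambda$.

**Lemma 10.** *Let $d=k\ge3$ be odd, and let $\mathcal V={\rm span}\{t^{1-j}:0\le j\le k-1\}$ on $[1/2,1]$.*

*(a) Let $\nu$ be a signed measure on $[1/2,1]$ of total variation two that annihilates $\mathcal V$. Let $P$ and $Q$ be the laws of $t\Theta$, with $t$ drawn independently of $\Theta$ from $\nu_+$ and $\nu_-$ respectively. Then $d_{\rm ReLU}(P,Q)\le e^{-k/8}$.*

*(b) Let $g(x)=\Gamma(|x|)$, where $\Gamma\in C^1[1/2,1]$ and $|\Gamma'|\ge\rho$ for some $0<\rho\le1$. There are $\phi\in\Lambda_\beta$ and $P,Q$ with $d_{\rm ReLU}(P,Q)\le e^{-k/8}$ and $\int\phi(g)\,d(P-Q)\ge c(\rho/k)^\beta$.*

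*Proof.* (a) The space $\mathcal V$ contains the constants, so $\nu_+$ and $\nu_-$ are probability measures. The density of $U$ is proportional to $(1-u^2)^{(k-3)/2}$. Hence $p(b)=\mathbb E(U-b)_+$ is a polynomial of degree $k-1$ on $[-1,1]$. We must bound the $\nu$-integral of $f_b(t)=\mathbb E(tU-b)_+$ for $|b|\le1$.

- If $|b|\le1/2$, then $f_b(t)=t\,p(b/t)$ belongs to $\mathcal V$.
- If $b>1/2$, then $0\le f_b\le\frac12\mathbb P(U>1/2)\le\frac12e^{-k/8}$, by the spherical cap bound (Ball, 1997, Lemma 2.2).
- If $b<-1/2$, then $f_b=|b|+f_{|b|}$.

This proves (a).

(b) Since $\dim\mathcal V=k$, there is a measure $\nu$ as in (a) supported on the $k+1$ points $t_j=\frac12+\frac j{2k}$, $0\le j\le k$. The values $\Gamma(t_j)$ are at least $\rho/(2k)$ apart. A sum of smooth bumps with disjoint supports gives $\phi\in\Lambda_\beta$ with $\phi(\Gamma(t_j))=c(\rho/k)^\beta\,{\rm sign}\,\nu(\{t_j\})$. ∎

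Let $k$ be the least odd integer with $k\ge\max(3,8\lambda)$. For small $c$, the activation $c\,\kappa(u)|u|^\alpha$ belongs to $\Lambda_\beta$. Thus
$$
g(x)=c\,\mathbb E|\Theta\cdot x|^\alpha=c\,\mathbb E|U|^\alpha\,|x|^\alpha
$$
is a uniform limit of members of $\mathcal N_1(\Lambda_\beta,1)$. By Hölder's inequality, $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}(\mathbb EU^4)^{-1/2}\ge(3k)^{-1/2}$. Lemma 10(b), with $\rho=ck^{-\alpha/2}$, gives the lower bound $ck^{-\gamma}$ for $L=2$.

For ReLU networks, use $g(x)=\mathbb E(\Theta\cdot x)_+=\frac12\mathbb E|U|\,|x|$. A second ReLU gives $F(x)=\frac12\mathbb E|U|\,(|x|-2/3)_+$. Substitute $w=1/t\in[1,2]$. For a polynomial $p$ of degree at most $k-1$,
$$
(t-2/3)_+-t\,p(1/t)=t\,\big[(1-2w/3)_+-p(w)\big].
$$
By Lemma 4(b), $(t-2/3)_+$ has distance at least $c/k$ from $\mathcal V$. Hahn–Banach gives a measure $\nu$ as in Lemma 10(a) for which $\int F\,d(P-Q)\ge ck^{-3/2}$.

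For $L>2$, append identity layers. The identity belongs to $\Lambda_\beta$, and a ReLU with a large bias computes it on any bounded range. ∎

### B.4 Proof of Corollary 4

The inclusion in (i) follows from Theorem 2 and Lemma 2 with $\epsilon=0$. Every member of $\mathcal K_M$ has the form $b+M\,\mathbb E[s(\theta\cdot x+\mu)_+]$ with $|s|\le1$. Lemma 3, with $v=(\theta,\mu)$ and $u=(x,1)$, gives the approximation by $N$ neurons.

For (ii), let $\omega$ be the modulus of the class. If $\omega(\delta)\le2\epsilon$, then every network in the class satisfies
$$
\Big|\int F\,d(P-Q)\Big|\le2\epsilon+(C/\delta)\,d_{\rm ReLU}(P,Q),
$$
because its oscillation is bounded. So $M(\epsilon)\le C/\delta$ by Lemma 2. The same lemma gives $\omega(\delta)\le2\epsilon+M(\epsilon)\delta$. Hence $M(\epsilon)\ge\epsilon/\delta$ whenever $\omega(\delta)\ge3\epsilon$. Insert the bounds of Theorem 3. ∎

### B.5 Proof of Theorem 5

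The bound on $\mathbb P(\mathcal E)$ is Hoeffding's inequality. As in Park et al. (2025), we compare with oracle weights. Put $u=\pi/(1-\pi)$, and let $\tilde w_i$ be proportional to $(1-T_i)u(X_i)$, with sum one. These weights are feasible, since $\tilde w_i\le\pi_0^{-2}/n_0$.

The variables $s_i=(1-T_i)u(X_i)-T_i$ satisfy $\mathbb E(s_i\mid X_i)=0$ and $|s_i|\le1/\pi_0$. For every function $f$,
$$
n_1\sum_i\tilde w_if(X_i)-\sum_iT_if(X_i)=\sum_is_if(X_i)-\Big(\sum_is_i\Big)\sum_i\tilde w_if(X_i).
$$
The ReLU discriminators take values in $[0,2]$. By Lemma 3, the minimized ReLU-IPM $\hat\delta$ therefore satisfies $\mathbb E[n_1\hat\delta\,\mathbb I(\mathcal E)]\le10\sqrt n/\pi_0$. Hence $\mathbb E[\hat\delta\,\mathbb I(\mathcal E)]\le20\pi_0^{-2}n^{-1/2}$.

Put $\varepsilon_i=Y_i-m_{T_i}(X_i)$. The estimation error is
$$
\begin{aligned}
\widehat{\rm ATT}-{\rm ATT}={}&\Big[\sum_{T_i=1}\frac{m_0(X_i)}{n_1}-\sum_{T_i=0}\hat w_im_0(X_i)\Big]+\Big[\sum_{T_i=1}\frac{\varepsilon_i}{n_1}-\sum_{T_i=0}\hat w_i\varepsilon_i\Big]\\
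&+\frac1{n_1}\sum_iT_i\big(m_1(X_i)-m_0(X_i)-{\rm ATT}\big).
\end{aligned}
$$
By Theorem 2, the first term is at most $c\hat\delta$ in absolute value. Given the covariates and treatments, the second has mean zero and variance at most $V(1/n_1+K/n_0)$. The summands in the third are i.i.d. and centered, with variance at most $V$. On $\mathcal E$, each term thus contributes at most $Cn^{-1/2}$ to the expected absolute error. ∎

### B.6 Proof of Theorem 6

Part (i) is Theorem 2 applied to $\phi\circ g\in\mathcal N_{L+1}(\{\sigma,\phi\},W)$.

For (ii), the formula for the Wasserstein distance on the line gives $\Delta{\rm SDP}\le\sup_{\phi\in\Lambda_1}\Delta{\rm DP}_\phi$, with equality when $g$ takes values in $[0,1]$. If $g\in\mathcal N_L(\sigma,W)$, Theorems 1 and 2 give $\|e^{it(g-g(0))}\|\le e^{Ck}$ for $|t|\le k^2$. By Lemmas 4(a) and 1(e),
$$
\Delta{\rm SDP}(g\circ h)\le Ck^{-2}+e^{Ck}\delta .
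$$
Take $k=\lfloor c\log(1/\delta)\rfloor$. The upper bound for ReLU heads is the case $\beta=1$, $L=2$ of Theorem 3.

For the lower bounds, every pair $P,Q$ on $\mathbb B^d$ arises from some representation. We apply Lemma 10(b) with $\beta=1$, taking $d=k$ to be the least odd integer with $k\ge8\log(1/\delta)$.

For the activation $\sigma$, use $g(x)=a_2\Gamma_k(|x|^2)/k$ from (3). By (4), this function is $O(1/k)$, and its radial derivative is at least $c/k$ in absolute value on $[1/2,1]$. To reach depth $L$, compose it $L-1$ times with $t\mapsto\sigma(b_1+t)-\sigma(b_1)$, where $\sigma'(b_1)\ne0$. For large $k$, both properties persist. For ReLU, use $g(x)=\mathbb E(\Theta\cdot x)_+$, whose radial derivative is of order $k^{-1/2}$.

After adding $1/2$, both functions take values in $[1/4,3/4]$ for large $k$, and both are uniform limits of admissible heads. Lemma 10(b) gives the lower bounds $ck^{-2}$ and $ck^{-3/2}$, respectively. ∎

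## References

Almira, J. M. and Luther, U. (2006). Inverse closedness of approximation algebras. *J. Math. Anal. Appl.* 314.

Arora, S., Ge, R., Liang, Y., Ma, T. and Zhang, Y. (2017). Generalization and equilibrium in generative adversarial nets. *ICML*.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.* 37.

Daniely, A. (2017). Depth separation for neural networks. *COLT*.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

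Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. *COLT*.

Goel, S., Kanade, V., Klivans, A. and Thaler, J. (2017). Reliably learning the ReLU in polynomial time. *COLT*.

Helson, H., Kahane, J.-P., Katznelson, Y. and Rudin, W. (1959). The functions which operate on Fourier transforms. *Acta Math.* 102.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Ji, S. and Wang, X. (2026). Variable-coefficient parabolic equations and finite-horizon Hamilton–Jacobi–Bellman equations in augmented spectral Barron spaces. arXiv:2609.00529.

Kahane, J.-P. (1970). *Séries de Fourier absolument convergentes*. Springer.

Klusowski, J. M. and Barron, A. R. (2018). Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inform. Theory* 64.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

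Lee, H., Ge, R., Ma, T., Risteski, A. and Arora, S. (2017). On the ability of neural nets to express distributions. *COLT*.

Maiale, F. P. (2026). Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642.

Müller, A. (1997). Integral probability metrics and their generating classes of functions. *Adv. Appl. Probab.* 29.

Nikolski, N. (1999). In search of the invisible spectrum. *Ann. Inst. Fourier* 49.

Ongie, G., Willett, R., Soudry, D. and Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*.

Park, Y. and Kim, Y. (2026). A nonparametric two-sample test using a parametric integral probability metric. arXiv:2606.16941.

Park, Y., Kim, K., Kong, I. and Kim, Y. (2025). ReLU integral probability metric and its applications. arXiv:2504.18897.

Safran, I., Eldan, R. and Shamir, O. (2019). Depth separations in neural networks: what is actually being separated? *COLT*.

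Safran, I., Reichman, D. and Valiant, P. (2025). Depth separations in neural networks: separating the dimension from the accuracy. *COLT*.

Venturi, L., Jelassi, S., Ozuch, T. and Bruna, J. (2022). Depth separation beyond radial functions. *J. Mach. Learn. Res.* 23.

Yang, Y. and Zhou, D.-X. (2025). Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constr. Approx.* 62.

Zhang, P., Liu, Q., Zhou, D., Xu, T. and He, X. (2018). On the discrimination-generalization tradeoff in GANs. *ICLR*.

Zhang, Y., Lee, J. D. and Jordan, M. I. (2016). $\ell_1$-regularized neural networks are improperly learnable in polynomial time. *ICML*.
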